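# Lower bounds on the variability of MCMC draws of a categorical variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence diagnostics for a categorical variable compare Markov chain Monte Carlo (MCMC) output with a simple reference model, such as independent draws or a first order Markov chain. The variable is usually one coordinate of a larger sampler, so the reference model is wrong. This paper asks whether the error has a fixed direction. Two results are proved, neither of which needs a mixing assumption. First, if a stationary sampler redraws the variable from its full conditional, then each category count dominates the binomial distribution in convex order at every run length. For a reversible sampler the same holds for the number of switches between categories. Second, uniformly over stationary reversible samplers, the symmetrized transition table asymptotically contains the Gaussian noise of the fitted Markov chain as a convolution factor. As a consequence, several of the diagnostics pass with asymptotic probability at most the nominal one. Examples show the limits of both results.

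*Keywords:* Convex order, convolution theorem, Gibbs sampler, reversibility, chi-squared

## 1 Introduction

Many Bayesian analyses report the posterior probabilities of a categorical variable, such as a model index, an inclusion indicator or a mixture allocation. These probabilities are estimated by counting MCMC draws. To decide whether the counts from several chains agree, one needs to know how much they would vary if the chains were stationary.

Deonovic and Smith (2017) take this variability from a model for the categorical sequence alone. Their Hangartner procedure uses independent draws, their Weiß procedure uses a DAR(1) process, and their MCBOOT and Billingsley procedures use a first order Markov chain. They describe the first as liberal, and name reversibility as the one assumption that their methods need. However, it is the whole sampler that is a reversible Markov chain. The categorical coordinate is generally not Markov, and the other coordinates may mix arbitrarily slowly. The reference distributions therefore cannot be correct in general. The question studied here is whether they are nevertheless lower bounds on the true variability.

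For the independence model an exact answer is obtained. It implies that a Gibbs frequency estimate of a probability is never better than the one from independent sampling, for any convex loss and any run length. For the Markov model the answer is asymptotic, but uniform over all reversible samplers. It thus covers samplers whose mixing time exceeds the length of the run.

### 1.1 Other results

The closest earlier lower bounds concern variances. Liu, Wong and Kong (1994) show that autocovariances under data augmentation are nonnegative. Brown, Hamza and Xia (1998) show that time-reversible point processes arising from finite Markov chains have variance at least their mean. Asanjarani and Nazarathy (2022) study related notions of overdispersion. Proposition 2.1 and Lemma 5.1 below replace the variance by every convex function.

Convex domination of the binomial is known for binomial mixtures (Shaked, 1980) and for associated summands (Denuit, Dhaene and Ribas, 2001). Neither applies here, because the summands can be negatively correlated. For a reversible chain, the comparison of the probabilities of the largest possible count is the matrix inequality of Mulholland and Smith (1959) and Blakley and Roy (1965). León and Perron (2004) give bounds in the opposite direction, which require a spectral gap.

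Heck et al. (2019) use a fitted Markov chain to measure the precision of model probabilities, and support the approximation by examples. For one fixed reversible sampler, it is standard that such a fit cannot overstate the asymptotic variance. This follows from the variational formula behind the central limit theorem of Kipnis and Varadhan (1986). That argument is not uniform in the sampler, and it gives no information when the run is too short for the central limit theorem to apply. Proposition 2.3 removes this restriction.

Section 2 states the results. Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in Section 5.

## 2 Methods

A *sampler* is a stationary Markov chain $Z_0,Z_1,\ldots$ on a standard Borel space $E$, with invariant distribution $\pi$. Irreducibility is not assumed. The variable $X_t\in\{1,\ldots,r\}$, $r\ge2$, is a function of $Z_t$. Put $p_j=\Pr(X_0=j)$ and $p_{jk}=\Pr(X_1=k\mid X_0=j)$. The *move graph* joins $j\ne k$ when $p_{jk}>0$. It is a tree, for instance, when the index changes by one component at a time.

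For $s$ independent chains of lengths $n_i$, Deonovic and Smith use the statistics
$$
X^2=\sum_{i,j}\frac{n_i(\hat p^{(i)}_j-\hat p_j)^2}{\hat p_j},\qquad
X_f^2=\sum_{i,j,k}\frac{f_j^{(i)}(\hat p^{(i)}_{jk}-\hat p_{jk})^2}{\hat p_{jk}}.
$$
Here $f_{jk}$ counts transitions from $j$ to $k$, and $f_j=\sum_kf_{jk}$. Estimates without a superscript are pooled, and empty cells are omitted. The procedures are as follows.

- The Hangartner procedure refers $X^2$ to $\chi^2_{(r-1)(s-1)}$.
- The Weiß procedure first divides $X^2$ by $c(\hat\kappa)=(1+\hat\kappa)/(1-\hat\kappa)$. Up to a vanishing bias correction, $1-\hat\kappa$ is the proportion of switches divided by $1-\sum_j\hat p_j^2$.
- The MCBOOT procedure refers $X^2$ to its distribution under the pooled transition matrix. This distribution is taken here to be computed exactly.
- The Billingsley procedure refers $X_f^2$ to its chi-squared limit for Markov data (Billingsley, 1961). When all $f_j^{(i)}>0$, the degrees of freedom are $(s-1)\sum_j(b_j-1)$, where $b_j$ is the number of positive cells in row $j$.

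### 2.1 Comparison 1: Independent Draws

Write $N\ge_{\rm cx}N'$ if $\mathrm E\Phi(N)\ge \mathrm E\Phi(N')$ for every convex $\Phi$. Suppose that each step $Z_{t-1}\to Z_t$ carries a label $\xi_t$, possibly randomized, so that
$$
\Pr(\xi_t=\ell,\ Z_t\in dz\mid\text{past})=P_\ell(Z_{t-1},dz).
$$
The labels are called *balanced* if $(Z_0,\xi_1)$ and $(Z_1,\xi_1)$ have the same distribution. This is a form of partial balance (Kelly, 1979), and it does not require reversibility.

**Proposition 2.1 (Binomial Bound).** *Let the labels take values in $\{0,1\}$ and be balanced, with $p=\Pr(\xi_1=1)$. Then for every $n$,*
$$
\xi_1+\cdots+\xi_n\ \ge_{\rm cx}\ \mathrm{Bin}(n,p).
$$
*For $n\ge2$ the two distributions coincide only if the labels are independent.*

For example, color the edges of any finite weighted graph red or blue. The number of red edges crossed by a stationary random walk then dominates the binomial. Taking $\Phi$ to be the indicator of $\{n\}$ gives the Blakley–Roy inequality.

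**Proposition 2.2 (Counts Used by the Diagnostics).**

*(a) Suppose that each iteration redraws $X$ once from its full conditional, and that all other updates preserve the target and leave $X$ fixed. Alternatively, suppose that the sampler is a reversible chain thinned by an even factor. Then the count of category $j$ in $n$ draws satisfies $N_j\ge_{\rm cx}\mathrm{Bin}(n,p_j)$.*

*(b) For every reversible sampler, the number of switches in $n$ steps is $\ge_{\rm cx}\mathrm{Bin}(n,1-\sum_jp_jp_{jj})$.*

*(c) Condition a reversible sampler on $X_0=j$. Among its first $n$ visits to $j$, the number followed by $j$ is $\ge_{\rm cx}\mathrm{Bin}(n,p_{jj})$. If the move graph is a tree, the number followed by $k$ is $\ge_{\rm cx}\mathrm{Bin}(n,p_{jk})$ for every $k$.*

Part (a) covers systematic scan Gibbs samplers, and the other updates may be Metropolis or Hamiltonian steps. Part (b) concerns the count behind $\hat\kappa$. Part (c) concerns the rows that the Billingsley procedure treats as multinomial samples.

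Part (a) also gives an exact sense in which the Hangartner procedure is liberal. The contribution of category $j$ to $X^2$ is a convex function of $(N_j^{(1)},\ldots,N_j^{(s)})$, since it is a sum of squares of linear functions divided by a linear function. Replacing one chain at a time shows that $\mathrm EX^2$ is at least its value for independent draws, for all $r$, $s$ and $n_i$. When $r=2$, the whole statistic is convex in $(N_1^{(1)},\ldots,N_1^{(s)})$. The same conclusion then holds for every increasing convex function of $X^2$.

### 2.2 Comparison 2: Fitted Markov Chain

In this section the sampler is reversible, and the label is the unordered pair $\xi_t=\{X_{t-1},X_t\}$. Let $F_n$ be the vector of label counts in $n$ steps, and let $\hat w=F_n/n$.

A probability vector $w$ on the labels is called a *table*. It defines a symmetric matrix with $W_{jj}=w_{\{j\}}$ and $W_{jk}=w_{\{j,k\}}/2$ for $j\ne k$. Let $p_j(w)=\sum_kW_{jk}$ and $Q_{jk}(w)=W_{jk}/p_j(w)$. The table is *regular* if all $p_j(w)>0$ and $Q(w)$ is irreducible and aperiodic. For a Markov chain with transition matrix $Q(w)$, let $\Sigma(w)$ and $C(w)$ be the limiting covariance matrices of $\sqrt n\,\hat w$ and $\sqrt n\,p(\hat w)$.

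**Proposition 2.3 (Uniform Convolution).** *Fix $r$. For each $n$ and each reversible sampler there is a random vector $R$, on an extension of the probability space, with the following property. Given $(\hat w,R)$ with $\hat w$ regular, let $\mathbf G\sim N(0,\Sigma(\hat w))$. For every vector $\theta$, and every continuous $\chi$ with compact support in the regular tables,*
$$
\mathrm E\big[\chi(\hat w)e^{\mathrm i\theta\cdot\sqrt n\,\hat w}\big]-\mathrm E\big[\chi(\hat w)e^{\mathrm i\theta\cdot(R+\mathbf G)}\big]\longrightarrow0
$$
*as $n\to\infty$, uniformly over all reversible samplers.*

Thus the unobserved coordinates can add noise to that of the fitted chain, but cannot cancel any of it. The vector $\sqrt n\,\hat w$ need not be asymptotically normal, or even tight after centering.

**Proposition 2.4 (One-Sided Error).** *Fix $\alpha\in(0,1)$ and a compact set $\mathcal K$ of regular tables. Run $s$ independent reversible samplers, possibly different ones, for $n$ steps each. Let $\mathcal A$ be the event that every observed table lies in $\mathcal K$ and that the procedure does not reject at level $\alpha$. Then*
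$$
\limsup_{n\to\infty}\ \sup_{\text{samplers}}\ \Pr(\mathcal A)\le1-\alpha
$$
*in each of the following cases.*

*(a) The MCBOOT procedure, with $s=2$ and any $r$.*

*(b) The Weiß procedure, with $r=2$ and any $s\ge2$, provided $\kappa(w)=1-Q_{12}(w)-Q_{21}(w)$ is nonnegative on $\mathcal K$.*

*(c) The Billingsley procedure, with any $s\ge2$, provided the tables in $\mathcal K$ are positive exactly on the diagonal and on the edges of a fixed tree.*

*(d) For $s=1$, the check that the interval $\hat p_j\pm z_{\alpha/2}\{C_{jj}(\hat w)/n\}^{1/2}$ contains $p_j$.*

The constant $1-\alpha$ is the limiting probability of passing when $X_t$ is itself a Markov chain, so it cannot be lowered. Apart from stationarity and reversibility, the conditions concern only the observed tables.

## 3 Examples

*The inequality can be far from equality.* Let $\vartheta_t$ be a symmetric Markov chain on $\{0.4,0.6\}$ with autocorrelation $0.99$, and draw $X_t\sim\mathrm{Bernoulli}(\vartheta_t)$ afresh at each step. The pair is a reversible sampler. The variance inflation factor is $1+0.08\times99=8.92$, whereas $c(\hat\kappa)\to1.08$. With two stationary chains, the Weiß and MCBOOT procedures at level $0.05$ reject about half the time in the limit.

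*Balanced labels can be negatively correlated.* Let a chain on $\{0,1\}$ stay put with probability $1/3$. Label a step by the state if the chain stays, and by a fair coin if it moves. The labels are balanced, and $\mathrm{Cov}(\xi_1,\xi_3)=-1/108$.

*The thinning factor must be even.* Deterministic alternation between two categories is reversible and is unchanged by odd thinning. Its counts in two draws are constant.

*There is no multinomial version of Proposition 2.1.* Let a fair coin, never updated, decide whether all draws equal 3 or all are independent and uniform on $\{1,2\}$. For $n=2$, $\mathrm E|N_1-N_2|=1/2$. Independent draws with the same marginal give $3/4$. Zhang et al. (2026) give a similar example for exchangeable sequences.

*The Weiß procedure can be conservative when $r=3$.* Take two runs of the reversible chain with transition matrix
$$
\begin{pmatrix}1-a-b&b&a\\ b&1-a-b&a\\ (1-a)/2&(1-a)/2&a\end{pmatrix}.
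$$
Its nontrivial eigenvalues are $\lambda=1-a-2b$ and $0$. Hence $X^2$ converges to $c(\lambda)U_1+U_2$, with $U_1,U_2$ independent $\chi_1^2$ variables (Tavaré and Altham, 1983). As $a\to0$, both $\lambda$ and the limit of $\hat\kappa$ tend to $1-2b$. If then $b\to0$, the size at level $0.05$ tends to $\Pr(\chi_1^2>5.99)\approx0.014$.

## 4 Discussion

Reversibility does not make the categorical diagnostics exact, but in the cases of Proposition 2.4 it fixes the direction of their error. A rejection may reflect memory in the unobserved coordinates of a stationary sampler. Such memory cannot make passing more likely than advertised. Likewise, Monte Carlo intervals from a fitted Markov chain should be read as the shortest that the output could justify.

The results concern stationary runs, and give no power guarantee against a poor starting distribution. Propositions 2.3 and 2.4 keep $r$ fixed, and compactness excludes vanishing switching frequencies. An exact version of Comparison 2 is not proved here. In particular, it is left open whether, for a binary variable with $\kappa\ge0$, the count from every reversible sampler dominates the corresponding DAR(1) count in convex order.

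## 5 SUPPLEMENTARY MATERIAL

Throughout, $m_\ell(z)=P_\ell(z,E)$ is the conditional probability of label $\ell$. Balance says that $\pi P_\ell=m_\ell\pi$.

### 5.1 Proof of Proposition 2.1

A Poisson version is proved first. It rests on the fact that a balanced count has the same compensator forwards and backwards in time.

**Lemma 5.1.** *Let $\mu$ be a probability measure and $K$ a Markov kernel with $\mu K=\mu$. Let $U$ be a kernel with bounded total mass $\rho(y)=U(y,E)$ and $\mu U=\rho\mu$. Let $Y$ start from $\mu$, jump in continuous time at rate $U(y,dy')$, and also take a $K$-step at finitely many fixed times. Let $M_t$ count the $U$-jumps up to time $t$, including those that do not change the state. If $\Phi$ is bounded and convex on the nonnegative integers, then*
$$
\mathrm E\Phi(M_\sigma)\ge \mathrm E\Phi(\Pi_a),\qquad a=\sigma\int\rho\,d\mu,
$$
*where $\Pi_a$ is Poisson with mean $a$.*

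*Proof.* Put $\Lambda_t=\int_0^t\rho(Y_u)\,du$. For a function $f(k,\lambda)$, let $\mathcal Df=\Delta f+\partial_\lambda f$, where $\Delta$ is the forward difference in $k$ and $\partial_\lambda$ is the right derivative. Suppose $f$ is bounded, and is continuous and piecewise smooth in $\lambda$ with bounded derivative. Since $\Lambda$ compensates $M$, for every starting state $y$,
$$
\mathrm E_yf(M_t,\Lambda_t)=f(0,0)+\int_0^t\mathrm E_y[\rho(Y_u)\,\mathcal Df(M_u,\Lambda_u)]\,du. \tag{1}
$$

With $b=(a-\lambda)_+$, define
$$
H(k,\lambda)=\mathrm E\,\Delta\Phi(k+\Pi_b),\qquad G(k,\lambda)=\mathrm E\Phi(k+\Pi_b)-bH(k,\lambda).
$$
Recall that $\frac{d}{db}\mathrm Ef(k+\Pi_b)=\mathrm E\Delta f(k+\Pi_b)$. Hence $\mathcal DH=0$ for $\lambda<a$, and $\mathcal DH=\Delta^2\Phi\ge0$ for $\lambda\ge a$. In both ranges $\mathcal DG=H$. The function $b\mapsto\mathrm E\Phi(k+\Pi_b)$ is convex, and $G$ is its tangent at $b$ evaluated at $0$. Therefore $G(k,\lambda)\le\Phi(k)$.

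Next reverse time. Define $U^*$ by $\mu(dy)U(y,dy')=\mu(dy')U^*(y',dy)$, and define $K^*$ likewise. The hypotheses say that $K^*$ is Markov and that $U^*$ has total mass $\rho$. Fix a time $t$ at which there is no $K$-step. A path on $[0,t]$ with specified jump times has weight $\mu(dy_0)$, times the product of its kernels, times $e^{-\Lambda_t}$. Moving $\mu$ through the product replaces each kernel by its reverse. So the reversed path is a process of the same kind, started from $\mu$ and built from $U^*$ and $K^*$.

Reversal does not change $(M_t,\Lambda_t)$. Equation (1) for the reversed process, together with $\mathcal DH\ge0$, gives
$$
\mathrm E[H(M_t,\Lambda_t)\mid Y_t]\ge H(0,0).
$$
Equation (1) for the original process, together with $Y_t\sim\mu$, now gives
$$
\begin{aligned}
\mathrm E\Phi(M_\sigma)\ge\mathrm EG(M_\sigma,\Lambda_\sigma)
&=G(0,0)+\int_0^\sigma\mathrm E[\rho(Y_t)H(M_t,\Lambda_t)]\,dt\\
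&\ge G(0,0)+aH(0,0)=\mathrm E\Phi(\Pi_a).\qquad\square
\end{aligned}
$$

To prove the proposition, let $N=\xi_1+\cdots+\xi_n$ and $q=1-p$. Replacing $(P_0,P_1)$ by $((1-\epsilon)P_0+\epsilon\,\mathrm{Id},\,(1-\epsilon)P_1)$ preserves balance, and the distribution of $N$ is continuous at $\epsilon=0$. It may therefore be assumed that $m_0$ is bounded away from zero. Set
$$
\mu=m_0\pi/q,\qquad K=P_0/m_0,\qquad U=P_1/m_0,\qquad\rho=m_1/m_0,
$$
where the divisors are evaluated at the starting state. Balance gives $\mu K=\mu$, $\mu U=\rho\mu$ and $\int\rho\,d\mu=p/q$.

Start a process from $\mu$ that makes $U$-jumps, and takes $K$-steps at the points $\sigma_1<\sigma_2<\cdots$ of a unit Poisson process. Label these moves 1 and 0 respectively. The total rate is $1/m_0$, so the sequence of moves is the original labeled chain started from $\mu$. Let $T_k$ be the number of ones before the $k$th zero. Conditioning on the $\sigma_i$ and applying Lemma 5.1 gives
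$$
\mathrm E(x-T_k)_+\ge\mathrm E(x-\Pi_{\sigma_kp/q})_+\quad\text{for all }x. \tag{2}
$$
Equality holds for independent labels, which correspond to a one-point state space.

For $k\ge1$, the quantity $(n-N-k)_+$ counts the zeros whose $k$th succeeding zero occurs by time $n$. Given $\xi_t=0$, the state $Z_t$ has distribution $\pi P_0/q=\mu$. Hence
$$
\mathrm E(n-N-k)_+=q\sum_{t\ge1}\Pr(t+k+T_k\le n)=q\,\mathrm E(n-k-T_k)_+ .
$$
By (2), this is at least its value for independent labels. Every convex function of $N\in\{0,\ldots,n\}$ is an affine function plus a nonnegative combination of the $(n-N-k)_+$. Since $\mathrm EN=np$, the convex order follows.

Finally, let $h=m_1-p$. Balance gives $\mathrm{Cov}(\xi_1,\xi_{1+t})=\mathrm E\,h(Z_1)h(Z_t)$ for $t\ge1$, and so
$$
\mathrm{Var}\,N=npq+(n-1)\mathrm Eh(Z_0)^2+\mathrm E\Big(\sum_{t=1}^{n-1}h(Z_t)\Big)^2. \tag{3}
$$
If $N$ is binomial and $n\ge2$, then $h=0$ almost everywhere, and the labels are independent. $\square$

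### 5.2 Proof of Proposition 2.2

It suffices to exhibit balanced labels, since any function of a balanced label is balanced.

(a) In the first case, let $Z'_t$ consist of the other variables just before the $(t+1)$th redraw, and let the label be $X_t$. Both $(Z'_{t-1},X_t)$ and $(Z'_t,X_t)$ have the target distribution. For thinning by $2d$, take $Z'_t=Z_{2dt+d}$ with label $X_{2dt}$. Balance then follows from reversibility.

(b) The label $1\{X_{t-1}\ne X_t\}$ is a symmetric function of the exchangeable pair $(Z_{t-1},Z_t)$.

(c) Observe the sampler only at its visits to category $j$, and label each step by the category that immediately follows the visit. The first return time $\tau$ is finite by Poincaré recurrence. Reversing an excursion preserves its probability. Hence, given $X_0=j$, the pairs $(Z_0,X_1)$ and $(Z_\tau,X_{\tau-1})$ have the same distribution. The events $\{X_1=j\}$ and $\{X_{\tau-1}=j\}$ both equal $\{\tau=1\}$, which gives the first claim. On a tree $X_1=X_{\tau-1}$, which gives the second. $\square$

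### 5.3 Proof of Proposition 2.3

The proof adapts the characteristic function proof, due to Bickel, of the convolution theorem of Hájek (1970). The sampler is perturbed by symmetric weights, as in Greenwood and Wefelmeyer (1999). Those arguments require the statistic to shift regularly under the perturbation. The first step below establishes this without any mixing condition.

Take an arbitrary sequence of reversible samplers indexed by $n$. All order symbols refer to this sequence, which suffices for uniformity. Put
$$
V(w)=\mathrm{diag}(w)-ww^\intercal,\qquad\Psi(F)=\chi(F/n)e^{\mathrm i\theta\cdot F/\sqrt n}.
$$

**Step 1: the shift.** Fix a vector $g$ with nonpositive entries, and let $\delta_\ell=-g_\ell/\sqrt n$. The *tilted chain* starts from $\pi$ and has kernels
$$
(1-\delta_\ell)P_\ell(z,\cdot)\Big/\sum_{\ell'}(1-\delta_{\ell'})m_{\ell'}(z).
$$
Let $F_n^g$ be its counts and $\hat w^g=F^g_n/n$. The claim is that, for every continuous $\chi$ on the set of all tables,
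$$
\mathrm E\Psi(F_n^g)-\mathrm E\big[\Psi(F_n)e^{\mathrm i\theta^\intercal V(\hat w)g}\big]\to0. \tag{4}
$$
By uniform approximation, $\chi$ may be taken smooth and compactly supported on the ambient Euclidean space.

Fix $b\ge0$ and put $n'=n+\lfloor b\sqrt n\rfloor$. Starting from $\pi$, let the sampler propose $n'$ steps. Flag a proposal with label $\ell$ with probability $\delta_\ell$, and count only the unflagged proposals. Consider two experiments. In the first, flagged steps are carried out, and the counts are $F^{\rm mv}$. In the second, the sampler stays put at a flagged step, and the counts are $F^{\rm st}$.

Let $\zeta_\ell=(1-\delta_\ell)e^{\mathrm i\theta_\ell/\sqrt n}+\delta_\ell$ and $L_\ell=m_\ell-P_\ell$, acting on $L^2(\pi)$. Reversibility makes $L_\ell$ self-adjoint, with
$$
\langle u,L_\ell u\rangle=\tfrac12\mathrm E\big[|u(Z_1)-u(Z_0)|^2;\ \xi_1=\ell\big]\ge0.
$$
Write $L=\sum_\ell L_\ell$. The characteristic functions of the two count vectors at $\theta/\sqrt n$ are $\langle1,T^{n'}1\rangle$, where $T$ is respectively
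$$
T_{\rm mv}=\sum_\ell\zeta_\ell P_\ell,\qquad T_{\rm st}=T_{\rm mv}+\sum_\ell\delta_\ell L_\ell .
$$
Both operators are contractions, since each is dominated by a Markov kernel preserving $\pi$, namely its value at $\theta=0$. Also
$$
\mathrm{Id}-T_{\rm mv}=\sum_\ell\{(1-\zeta_\ell)m_\ell+\zeta_\ell L_\ell\}.
$$
Since $\mathrm{Re}\,\zeta_\ell\le1$, $\zeta_\ell\to1$ and $\delta_\ell\to0$, both operators satisfy $2\,\mathrm{Re}\langle u,u-Tu\rangle\ge\langle u,Lu\rangle$ for large $n$.

For $u_t=T^t1$ this reads
$$
\langle u_t,Lu_t\rangle\le\|u_t\|^2-\|u_{t+1}\|^2+\|u_t-u_{t+1}\|^2 .
$$
Moreover $\|u_t-u_{t+1}\|\le\|1-T1\|\le|\theta|_\infty/\sqrt n$. Summing gives
$$
\sum_{t<n'}\langle u_t,Lu_t\rangle\le1+n'|\theta|_\infty^2/n .
$$
The adjoints obey the same bound, because they correspond to $-\theta$. Now use the identity
$$
T_{\rm st}^{n'}-T_{\rm mv}^{n'}=\sum_{t<n'}T_{\rm st}^t(T_{\rm st}-T_{\rm mv})T_{\rm mv}^{n'-1-t}
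$$
and the bound $0\preceq T_{\rm st}-T_{\rm mv}\preceq(\max_\ell\delta_\ell)L$. The Cauchy–Schwarz inequality yields
$$
\big|\langle1,(T_{\rm st}^{n'}-T_{\rm mv}^{n'})1\rangle\big|\le(\max_\ell\delta_\ell)(1+n'|\theta|_\infty^2/n)\to0,
$$
uniformly for bounded $\theta$. Fourier inversion of $\chi$ then gives $\mathrm E\Psi(F^{\rm st})-\mathrm E\Psi(F^{\rm mv})\to0$.

In either experiment, the number of flags on label $\ell$, minus $\delta_\ell$ times the number of proposals with that label, is a martingale with variance $O(\sqrt n)$. For the first experiment it follows that
$$
F^{\rm mv}=F_{n'}+\sqrt n\,\mathrm{diag}(\hat w)g+O_P(n^{1/4}).
$$
In the second, the unflagged steps form a path of the tilted chain, of length $n+\sqrt n(b+g\cdot F^{\rm st}/n)+O_P(n^{1/4})$. Truncating or continuing this path to length $n$ changes the counts by $O_P(\sqrt n)$. Therefore
$$
|F_n^g-F^{\rm st}|_1=\sqrt n\,|b+g\cdot\hat w^g|+O_P(n^{1/4}).
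$$
Combining these facts,
$$
\Big|\mathrm E\Psi(F^g_n)-\mathrm E\big[\chi(\hat w)e^{\mathrm i\theta\cdot(F_{n'}/\sqrt n+\mathrm{diag}(\hat w)g)}\big]\Big|
\le|\theta|_\infty\,\mathrm E\big|\chi(\hat w^g)(b+g\cdot\hat w^g)\big|+o(1). \tag{5}
$$

Apply (5) a second time, with the constant vector $-b$ as the tilt and $\chi(w)e^{\mathrm i\theta\cdot(\mathrm{diag}(w)g+bw)}$ as the test function. The tilted chain is now the original one, the right side is $o(1)$, and the second expectation is unchanged. That expectation therefore equals
$$
\mathrm E\big[\Psi(F_n)e^{\mathrm i\theta\cdot(\mathrm{diag}(\hat w)g+b\hat w)}\big]+o(1).
$$
Note that $\mathrm{diag}(w)g+bw=V(w)g+(b+g\cdot w)w$. Split $\chi$ by a finite smooth partition of unity on the tables, so that on each piece $|b+g\cdot w|\le\epsilon$ for a suitable $b\ge0$. Summing over the pieces bounds the difference in (4) by $2\epsilon|\theta|_\infty\sup|\chi|+o(1)$. This proves (4).

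**Step 2: the likelihood ratio.** Let $e_\ell$ be the coordinate vectors and $m=(m_\ell)_\ell$, and put
$$
S=\frac1{\sqrt n}\sum_{t=1}^n\{e_{\xi_t}-m(Z_{t-1})\},\qquad J=\frac1n\sum_{t=1}^nV(m(Z_{t-1})).
$$
The likelihood ratio of the tilted chain to the original is
$$
\prod_{t=1}^n\Big(1+\frac{g_{\xi_t}-g\cdot m(Z_{t-1})}{\sqrt n+g\cdot m(Z_{t-1})}\Big)=\exp\{g\cdot S-\tfrac12g^\intercal Jg+o_P(1)\}.
$$
The fractions are martingale differences bounded by $O(n^{-1/2})$. This justifies the expansion and shows that the ratio has bounded second moment.

The matrix $J$ is to be compared with the information matrix $I(w)$ of the fitted chain, defined by
$$
v^\intercal I(w)v=\min_{u\in\mathbb R^r}\sum_{j,k}W_{jk}(v_{\{j,k\}}-u_j)^2 .
$$
First, $f_{jk}-f_{kj}$ is a sum of terms $a_t=a(Z_{t-1},Z_t)$ with $a$ antisymmetric and $|a|\le1$. If $\mathrm E[a_1\mid Z_0]=h(Z_0)$, then $\mathrm E[a_1\mid Z_1]=-h(Z_1)$. The calculation in (3) applies with the signs of its last two terms reversed, so $\mathrm E(f_{jk}-f_{kj})^2\le n$. Hence
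$$
f_{jk}/n=W_{jk}(\hat w)+O_P(n^{-1/2}). \tag{6}
$$
The same is true of the compensator $\tilde f_{jk}=\sum_t\Pr(X_{t-1}=j,X_t=k\mid Z_{t-1})$, which differs from $f_{jk}$ by a martingale with bounded increments. A variance is at most the mean square about any point, so for all $u$ and $v$,
$$
v^\intercal Jv\le\frac1n\sum_{j,k}\tilde f_{jk}(v_{\{j,k\}}-u_j)^2 .
$$
The minimizer in the definition of $I$ can be chosen with $|u|_\infty\le|v|_\infty$. It follows that $J\preceq I(\hat w)+o_P(1)$.

Let $D$ be the positive part of the matrix $I(\hat w)-J$, so that $J+D=I(\hat w)+o_P(1)$. Put $S'=S+D^{1/2}\eta$, with $\eta$ an independent standard normal vector. By the Azuma–Hoeffding inequality and boundedness of $D$, each exponential moment of $S'$ is bounded uniformly in $n$.

Express the first term of (4) through the likelihood ratio, and insert the factor $\exp(g^\intercal D^{1/2}\eta-g^\intercal Dg/2)$, which has conditional mean one. The moment bounds allow the $o_P(1)$ terms to be dropped. This leaves
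$$
\mathrm E\Big[\Psi(F_n)\Big\{e^{g\cdot S'-g^\intercal I(\hat w)g/2}-e^{\mathrm i\theta^\intercal V(\hat w)g}\Big\}\Big]\to0. \tag{7}
$$

**Step 3: the Gaussian factor.** The left side of (7) is entire in $g$ and locally bounded uniformly in $n$. It tends to zero on the negative real orthant. By Montel's theorem and the identity theorem, it tends to zero for every complex $g$. On bounded sets of $g$, the expression in braces has a Lipschitz constant with uniformly bounded expectation. A partition of unity therefore extends (7) to $g=g(\hat w)$, for any function $g(\cdot)$ continuous on the support of $\chi$.

For regular $w$, let $h$ be the solution with $\sum_jp_j(w)h_j=0$ of the Poisson equation
$$
h_j-(Qh)_j=\sum_kQ_{jk}\theta_{\{j,k\}}-\theta\cdot w .
$$
Define a matrix $A(w)$, continuous in $w$, by $(A\theta)_{\{j,k\}}=\theta_{\{j,k\}}+h_j+h_k$. Subtracting from this entry its $Q$-average over $k$ leaves
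$$
d_{jk}=\theta_{\{j,k\}}-\theta\cdot w+h_k-h_j .
$$
These are the increments in the martingale approximation of $\theta\cdot(F_n-nw)$ under $Q$. Consequently
$$
\theta^\intercal\Sigma\theta=\sum_{j,k}W_{jk}d_{jk}^2=(A\theta)^\intercal I(A\theta)=\sum_{j,k}W_{jk}d_{jk}(A\theta)_{\{j,k\}}=\theta^\intercal VA\theta .
$$
In the last step the term $h_k-h_j$ drops out by symmetry.

Set $R=\sqrt n\,\hat w-A(\hat w)^\intercal S'$ when $\hat w$ is regular, and $R=0$ otherwise. In (7), take $g=-\mathrm iA(\hat w)\theta$ and the test function $\chi(w)e^{-\theta^\intercal\Sigma(w)\theta}$. The result is
$$
\mathrm E\big[\chi(\hat w)e^{\mathrm i\theta\cdot R-\theta^\intercal\Sigma(\hat w)\theta/2}\big]-\mathrm E\big[\chi(\hat w)e^{\mathrm i\theta\cdot\sqrt n\,\hat w}\big]\to0,
$$
which is the proposition. $\square$

### 5.4 Proof of Proposition 2.4

Two published inequalities are used.

- Anderson (1955): if $Y$ is centered normal and $B$ is convex and symmetric about zero, then $\Pr(Y+u\in B)\le\Pr(Y\in B)$ for all $u$. In particular, enlarging the covariance cannot increase $\Pr(Y\in B)$.
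- Okamoto (1960): if $U_1,\ldots,U_d$ are independent $\chi_1^2$ variables and $\lambda_1,\ldots,\lambda_d>0$ have geometric mean $\lambda$, then $\Pr(\sum_i\lambda_iU_i\le x)\le\Pr(\lambda\chi_d^2\le x)$.

Again take an arbitrary sequence of samplers. Write $\hat{\mathbf w}=(\hat w^{(1)},\ldots,\hat w^{(s)})$, and stack the vectors of Proposition 2.3 into $\mathbf R$. Let $y=\sqrt n\,\Gamma\hat{\mathbf w}-a_n$, where $\Gamma$ is a fixed linear map and $a_n$ is deterministic. Let $\mathbf G_{\mathbf w}$ have independent blocks $N(0,\Sigma(w^{(i)}))$.

Suppose that $\mathcal B$ is a compact set of pairs $(\mathbf w,y)$ with $\mathbf w\in\mathcal K^s$, whose sections $\mathcal B_{\mathbf w}$ are convex and symmetric, or empty. Suppose also that on $\mathcal A$ the distance from $(\hat{\mathbf w},y)$ to $\mathcal B$ is $o_P(1)$. Then
$$
\limsup_n\Pr(\mathcal A)\le\sup_{\mathbf w}\Pr(\Gamma\mathbf G_{\mathbf w}\in\mathcal B_{\mathbf w}). \tag{8}
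$$

To see this, pass to a subsequence attaining the upper limit, along which $(\hat{\mathbf w},\Gamma\mathbf R-a_n)$ converges vaguely to a measure $\nu$ of mass at most one. For continuous $\psi$ with compact support over the regular tables,
$$
\mathrm E\psi(\hat{\mathbf w},y)\to\int\mathrm E\psi(\mathbf w,u+\Gamma\mathbf G_{\mathbf w})\,\nu(d\mathbf w,du).
$$
For products $\prod_i\chi_i(w^{(i)})\phi(y)$ with $\phi$ smooth, this follows from Proposition 2.3, independence and Fourier inversion. Linear combinations of such products are uniformly dense. Letting $\psi$ decrease to the indicator of $\mathcal B$ and applying Anderson's inequality gives (8).

It remains to choose $\mathcal B$ in each case. Below, $\bar w$ is the average of the $s$ tables. The empirical frequencies of a chain differ from $p(\hat w)$ by $O(1/n)$.

(a) Take $y=\sqrt n\{p(\hat w^{(1)})-p(\hat w^{(2)})\}$. Let $\gamma(w)$ be the $1-\alpha$ quantile of $\sum_jY_j^2/(2p_j(w))$ for $Y\sim N(0,2C(w))$. Aperiodicity gives $C(w)\ne0$, so this distribution is continuous and $\gamma$ is continuous in $w$.

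On $\mathcal A$, equation (6) shows that the pooled transition matrix is $Q(\bar w)+o_P(1)$. The central limit theorem for a finite chain is locally uniform near an irreducible matrix, by the martingale approximation. The bootstrap critical value is therefore $\gamma(\bar w)+o_P(1)$. Passing forces $y$ to be bounded, so (8) applies with
$$
\mathcal B=\Big\{p(w^{(1)})=p(w^{(2)}),\ \ \sum_j\frac{y_j^2}{2p_j(\bar w)}\le\gamma(\bar w)\Big\}.
$$
The variational formula for the asymptotic variance of a reversible chain is
$$
u^\intercal C(w)u=\sup_h\Big\{4\,\mathrm{Cov}_{p(w)}(u,h)-\sum_{j,k}W_{jk}(h_j-h_k)^2\Big\}-\mathrm{Var}_{p(w)}(u).
$$
For fixed $p(w)$ this is convex in $w$. Thus $C(w^{(1)})+C(w^{(2)})\succeq2C(\bar w)$ on $\mathcal B$, and Anderson's inequality bounds the right side of (8) by $1-\alpha$.

(b) Take $y_i=\sqrt n\{p_1(\hat w^{(i)})-p_1(\bar w)\}$, and let $\gamma$ be the chi-squared critical value. Let $\mathcal B$ require a common marginal $(p_1,p_2)$ and $\sum_iy_i^2\le p_1p_2\,c(\kappa(\bar w))\gamma$.

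Here $C_{11}(w^{(i)})=p_1p_2c_i$, with $c_i=c(\kappa(w^{(i)}))$. In (8), the quantity $\sum_iy_i^2/(p_1p_2)$ is a weighted sum of $s-1$ independent $\chi^2_1$ variables. The weights are the eigenvalues of $\mathrm{diag}(c_i)$ compressed to the vectors with sum zero. Their product is
$$
\frac1s\sum_i\prod_{i'\ne i}c_{i'}\ \ge\ \Big(\prod_ic_i\Big)^{(s-1)/s}\ \ge\ c(\kappa(\bar w))^{s-1}.
$$
The first inequality compares arithmetic and geometric means. The second holds because $\kappa$ is affine for a fixed marginal and $\log c$ is convex on $[0,1)$. Okamoto's inequality completes this case.

(c) Take $y_i=\sqrt n(\hat w^{(i)}-\bar w)$. On a tree $|f_{jk}-f_{kj}|\le1$, so $f_{jk}=nW_{jk}(\hat w)+O(1)$. On tables with the given support, the map $w\mapsto Q(w)$ is smooth with a smooth inverse. Hence $y$ is bounded on $\mathcal A$. A Taylor expansion there gives
$$
X_f^2=\sum_iq_{\bar w}(y_i)+o(1),
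$$
where $q_w$ is a positive definite quadratic form on the tangent space, continuous in $w$.

Let $\mathcal B$ require $w^{(1)}=\cdots=w^{(s)}=w$ and $\sum_iq_w(y_i)\le\gamma$, with $\gamma$ the chi-squared critical value. The same expansion holds for $s$ runs of the Markov chain $Q(w)$, for which $X_f^2$ has Billingsley's chi-squared limit. The probability in (8) is therefore exactly $1-\alpha$.

(d) Take $y=\sqrt n\{p_j(\hat w)-p_j\}$ and $\mathcal B=\{y^2\le z_{\alpha/2}^2C_{jj}(w)\}$. Since $C_{jj}(w)>0$ for regular $w$, the probability in (8) is $1-\alpha$. $\square$
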